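\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\title{Deconvolution of Point Sources:\\ A Short Primal Proof of the Sampling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bernstein and Fernandez-Granda showed that total-variation minimization recovers separated spikes from samples of their convolution with a Gaussian or Ricker kernel, provided that each spike has two samples nearby. We give a short proof, valid on their whole parameter region. It integrates a single explicit function against the error measure, and needs no dual certificate, interpolation equations or matrix inversion. Their region is defined by a numerical test. Independently of that test, the same argument gives explicit recovery thresholds that can be checked by hand and that allow the two samples to be arbitrarily close to each other.
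\end{abstract}

\section{Introduction}

In point-source deconvolution the unknown is a measure $\mu=\sum_{t_j\in T}a_j\delta_{t_j}$, with real amplitudes and finite support $T\subset\R$. It is blurred by a known kernel $K$ and observed on a finite set $S=\{s_1,\dots,s_n\}$:
\begin{equation}\label{eq:data}
y_i=(K*\mu)(s_i),\qquad i=1,\dots,n.
\end{equation}
We consider the Gaussian kernel, a standard model in imaging, and the Ricker wavelet, a standard model in seismology. With all lengths measured in units of the kernel width, they are
\[
K(t)=g(t):=e^{-t^2/2}\qquad\text{and}\qquad K(t)=(1-t^2)g(t).
\]
Estimating $\mu$ by minimizing an $\ell_1$ norm goes back to work in geophysics \cite{TBM}. The continuous version of the method is the following problem over finite signed Borel measures:
\begin{equation}\label{eq:TV}
\underset{\tilde\mu}{\text{minimize}}\quad\TV{\tilde\mu}\qquad\text{subject to}\quad (K*\tilde\mu)(s_i)=y_i,\quad i=1,\dots,n.
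\end{equation}

The sampling theorem of Bernstein and Fernandez-Granda \cite{BF} states that $\mu$ is the only solution when the spikes are separated and each has two samples close to it. Their proof builds a dual certificate for every sign pattern. This involves a system of $2|T|$ interpolation equations, which they invert and estimate by means of a Schur complement and Neumann series.

We show that no system has to be solved. Given a measure that the samples do not detect, we take two local moments of it around each spike, and use their signs as the coefficients of a test function. One integration then shows that the measure has less mass on $T$ than off $T$, which implies exact recovery.

Section~\ref{sec:main} states the results and reviews earlier work. Section~\ref{sec:proof} contains the complete proof of the sampling theorem. Section~\ref{sec:explicit} and the appendices derive the explicit thresholds, and are not needed for the sampling theorem. Section~\ref{sec:end} lists some open questions.

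\section{Main Results}\label{sec:main}

\subsection{Conditions on the Spikes and the Samples}

We use the conditions introduced in \cite{CF,BF}.

\begin{definition}[Minimum Separation]
The support $T$ has separation $\Delta$ if any two of its points are at least $\Delta$ apart.
\end{definition}

\begin{definition}[Sample Proximity and Separation]
Fix $\gamma>0$ and $\kappa\ge0$. A pair of offsets $s_-<s_+$ is admissible if $|s_\pm|\le\gamma$ and $s_+-s_-\ge\kappa$. The set $S$ has sample proximity $\gamma$ and sample separation $\kappa$ if for each $t_j\in T$ there is an admissible pair with $t_j+s_-,\,t_j+s_+\in S$.
\end{definition}

\subsection{Sampling Theorem for Exact Recovery}

The first result is Theorem 2.4 of \cite{BF}.

\begin{theorem}[Proof in Section~\ref{sec:proof}]\label{thm:main}
Let $K$ be the Gaussian kernel or the Ricker wavelet, and let $(\Delta,\gamma)$ belong to the corresponding exact-recovery region of \cite[Figure 6]{BF}. If $T$ has separation $\Delta$, and $S$ has sample proximity $\gamma$ and sample separation $1/20$, then $\mu$ is the unique solution of \eqref{eq:TV}.
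\end{theorem}

The region is not given by a formula in \cite{BF}. It is the set of parameters accepted by a numerical test, and the figure is a plot of that set. We therefore take the test, restated in Section~\ref{sec:region}, as the definition of the region. The deduction of exact recovery from it uses no lemma of \cite{BF}. We do not recompute the plot, and tracing its boundary remains a numerical task.

The second result makes no reference to the test, and requires no sample separation.

\begin{theorem}[Proof in Section~\ref{sec:explicit}]\label{thm:explicit}
Suppose that $T$ has separation $\Delta$ and $S$ has sample proximity $\gamma$, with $\kappa=0$. Then $\mu$ is the unique solution of \eqref{eq:TV} for each of the following pairs $(\Delta,\gamma)$:
\begin{align*}
\text{Gaussian kernel:}&\quad (3.5,\,0.3),\quad(4.2,\,0.6),\quad(5,\,0.8),\quad(5.8,\,0.9);\\
\text{Ricker wavelet:}&\quad (4.4,\,0.2),\quad(4.7,\,0.3),\quad(5.5,\,0.4).
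\end{align*}
\end{theorem}

Each pair also covers all larger $\Delta$ and all smaller $\gamma$. The list includes $(3.5,0.3)$ and $(4.7,0.3)$, the two examples that \cite[Section 3.5]{BF} works out by interval arithmetic. We do not claim that it covers the whole region of Theorem~\ref{thm:main}.

\subsection{Related Work}

Cand\`es and Fernandez-Granda \cite{CF} constructed certificates by interpolation for separated spikes and low-pass data. Bendory, Dekel and Feuer \cite{BDF} adapted the construction to unsampled convolutions, and \cite{BF} to nonuniform samples. The two-dimensional theorem of \cite{MBF} also rests on interpolation equations and computer verification. The general theory of \cite{BLPF} uses certificates as well, and asks for a separation of about $6.6$ in its example of a densely sampled Gaussian. For positive spikes and the Gaussian kernel, arguments based on Chebyshev systems need no separation \cite{SRR,ETTTT}, but they do not apply to signed amplitudes.

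Several of our ingredients are known. The bumps and waves of Section~\ref{sec:bw} are due to \cite{BF}, as is the use of decreasing envelopes to bound them. The inequality that we prove is the null-space property, studied for measures by de Castro and Gamboa \cite{dCG}. Local moments of the error measure appear in the stability analyses of \cite{CF2,TBR}, where they are estimated with the help of interpolating polynomials. Here they are estimated directly. The resulting criterion is similar in spirit to Tropp's exact recovery condition \cite{Tropp}.

\section{Proof of Exact Recovery (Theorem~\ref{thm:main})}\label{sec:proof}

Throughout, $\gamma\le1$ for the Gaussian kernel and $\gamma\le0.7$ for the Ricker wavelet. These are the ranges considered in \cite{BF}.

\subsection{Bumps and Waves}\label{sec:bw}

For $|s|\le\gamma$ let $L_s(t):=K(t-s)/K(s)$. This function equals $1$ at the origin, where its slope is
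\[
x(s):=-\frac{K'(s)}{K(s)}=\begin{cases}s&\text{(Gaussian)},\\[2pt] s+2s/(1-s^2)&\text{(Ricker)}.\end{cases}
\]
In both cases $x'\ge1$. For an admissible pair we may therefore set $x_\pm:=x(s_\pm)$ and define the \emph{bump} and the \emph{wave}
\begin{equation}\label{eq:BW}
B:=\frac{x_+L_{s_-}-x_-L_{s_+}}{x_+-x_-},\qquad W:=\frac{L_{s_+}-L_{s_-}}{x_+-x_-}.
\end{equation}
They satisfy $B(0)=W'(0)=1$ and $B'(0)=W(0)=0$. Reflecting the pair replaces $B(t),W(t)$ by $B(-t),-W(-t)$, so bounds that hold for all pairs need only be proved for $t\ge0$.

Choose an admissible pair of samples for each spike $t_j$, and let $B_j,W_j$ be its bump and wave, translated to $t_j$. Both are linear combinations of the functions $K(s_i-\cdot)$.

\subsection{A Primal Recovery Criterion}

Partition $\R$ into intervals $I_k\ni t_k$ by assigning each point to a nearest spike. Given $\lambda\ge0$ and a choice of two signs for each $j$, put
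\[
F_j:=\pm B_j\pm\lambda W_j,\qquad G_k:=\sum_{j\ne k}F_j,\qquad R_k:=G_k-G_k(t_k)B_k-G_k'(t_k)W_k.
\]
We call $G_k$ the \emph{interference} at the $k$th spike. The remainder $R_k$ has a double zero at $t_k$.

\begin{proposition}\label{prop:primal}
Suppose that there are $\lambda\ge0$ and $0\le\theta<1$ such that, for all signs and all $k$,
\begin{gather}
|G_k(t_k)|\le\theta,\qquad |G_k'(t_k)|\le\lambda,\label{eq:C1}\\
(1-\theta)|B_k|+|R_k|<1-\theta\quad\text{on }I_k\setminus\{t_k\}.\label{eq:C2}
\end{gather}
Then $\mu$ is the unique solution of \eqref{eq:TV}.
\end{proposition}

\begin{proof}
Let $\mu+h$ be feasible with $h\neq0$, and let $\nu$ be the restriction of $|h|$ to $\R\setminus T$. Define
\[
A_k:=\int_{I_k}B_k\,dh,\qquad C_k:=\int_{I_k}W_k\,dh,
\]
and choose the signs in $F_k$ so that $\int_{I_k}F_k\,dh=|A_k|+\lambda|C_k|$. Since $K*h$ vanishes on $S$, the function $\sum_jF_j$ has integral zero against $h$. On $I_k$ this function equals $F_k+G_k(t_k)B_k+G_k'(t_k)W_k+R_k$. Hence, by \eqref{eq:C1} and $R_k(t_k)=0$,
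\begin{align*}
0&=\sum_k\Big(|A_k|+\lambda|C_k|+G_k(t_k)A_k+G_k'(t_k)C_k+\int_{I_k}R_k\,dh\Big)\\
&\ge(1-\theta)\sum_k|A_k|-\sum_k\int_{I_k}|R_k|\,d\nu .
\end{align*}
Because $B_k(t_k)=1$, we also have $|h(\{t_k\})|\le|A_k|+\int_{I_k}|B_k|\,d\nu$. Therefore
\[
|h|(T)\le\sum_k\int_{I_k}\Big(|B_k|+\frac{|R_k|}{1-\theta}\Big)d\nu .
\]
In particular $\nu\ne0$, since otherwise $h=0$. Now \eqref{eq:C2} gives $|h|(T)<\nu(\R)$, and so
\[
\TV{\mu+h}\ge\TV{\mu}-|h|(T)+\nu(\R)>\TV{\mu}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} follows from the proposition and the next lemma.

\begin{lemma}[Proof in Section~\ref{sec:lemma}]\label{lem:region}
Under the assumptions of Theorem~\ref{thm:main}, conditions \eqref{eq:C1} and \eqref{eq:C2} hold for some $\lambda\ge 0$ and $0\le\theta<1$.
\end{lemma}

When checking the two conditions we translate so that $t_k=0$, and drop the index $k$. By reflection, it suffices to consider $t\in I$ with $t\ge0$. Note that \eqref{eq:C1} implies
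\begin{equation}\label{eq:crude}
(1-\theta)|B|+|R|\le|B|+\lambda|W|+|G|.
\end{equation}
The first spike to the right of the origin is at distance at least $\max(\Delta-t,t)$ from $t$. Thus the $j$th spikes to the right and to the left of the origin, when they exist, are at distance at least
\begin{equation}\label{eq:dist}
j\Delta-v\quad\text{and}\quad j\Delta+v,\qquad v:=\min(t,\Delta/2),
\end{equation}
from $t$, respectively.

\subsection{The Exact-Recovery Region}\label{sec:region}

Let $\Delta\ge2$, $\kappa=1/20$ and $\epsilon=2\cdot10^{-11}$. By \emph{envelopes} we mean nonincreasing functions $b_i,w_i:[0,\infty)\to[\epsilon,\infty)$, $i=0,1,2$, such that $|B^{(i)}|\le b_i$ and $|W^{(i)}|\le w_i$ on $[0,10)$ for every admissible pair. Write
\[
N[f](t):=2\epsilon+\sum_{j=1}^5\big(f(j\Delta-t)+f(j\Delta+t)\big),\qquad N_i:=N[b_i]+\lambda N[w_i].
\]

\begin{definition}\label{def:test}
The pair $(\Delta,\gamma)$ is accepted if there are envelopes and numbers $\lambda\ge0$, $0\le\theta\le1/2$ and $0<u_1\le u_2\le\Delta/2$ such that
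\begin{enumerate}
\item[(a)] $N_0(0)=\theta$ and $N_1(0)=\lambda$;
\item[(b)] for every admissible pair, $(1-2\theta)B^{(i)}+\lambda w_i+N_i<0$ on $(0,u_1)$ when $i=2$, and on $(u_1,u_2)$ when $i=1$;
\item[(c)] $b_0+\lambda w_0+N_0<1-\theta$ on $[u_2,\Delta/2]$.
\end{enumerate}
\end{definition}

This is the test of \cite[Sections 3.4 and 3.5]{BF} with denominators cleared. To compare the two, note that the bounds used there for the four blocks of the interpolation matrix are the numbers $N[b_i](0)$ and $N[w_i](0)$, $i=0,1$. Condition (a) says that $\lambda=N[b_1](0)/(1-N[w_1](0))$ and that $\theta$ is the bound used there for $\|\mathcal I-\mathcal C\|_\infty$. The values used there for $\|\alpha\|_\infty$, $\|\beta\|_\infty$ and $\alpha_{\mathrm{LB}}\ge0$ are then
\[
\frac1{1-\theta},\qquad\frac{\lambda}{1-\theta},\qquad\frac{1-2\theta}{1-\theta}.
\]
After multiplication by $1-\theta$, the checks called Neighboring and Near become (b), and the check called Far becomes (c).

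Figure 6 of \cite{BF} shows the grid points accepted for one particular choice of envelopes, together with all pairs having larger $\Delta$ and smaller $\gamma$. Increasing $\Delta$ or decreasing $\gamma$ only strengthens the assumptions on $T$ and $S$, so it suffices to treat accepted pairs.

\subsection{Proof of Lemma~\ref{lem:region}: Bounding the Interference}\label{sec:lemma}

We first dispose of the tails. In \eqref{eq:BW} we have $|x_\pm|\le3.5$, $K(s_\pm)\ge0.39$ and $x_+-x_-\ge1/20$, so each translate of $K$ has a coefficient of magnitude at most $180$. Also $|K^{(i)}(u)|\le u^4g(u)$ for $u\ge9$ and $i\le2$. Thus, for $u\ge10$, both $|B^{(i)}(u)|$ and $|W^{(i)}(u)|$ are at most
\[
\tau(u):=360(u-1)^4g(u-1).
\]
This function is decreasing, with $\tau(10)<7\cdot10^{-12}$ and $\tau(u+2)<\tau(u)/2$. Hence $\sum_{l\ge0}\tau(10+2l)<\epsilon$. In particular the envelopes are valid on all of $[0,\infty)$. The distances in \eqref{eq:dist} exceed $10+2(j-6)$ when $j\ge6$, so
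\[
|G^{(i)}(t)|\le N_i(v),\qquad i=0,1,2.
\]

At $t=0$ this bound and (a) give \eqref{eq:C1}. For $t\ge u_2$ we have $v\in[u_2,\Delta/2]$, so \eqref{eq:crude} and (c) give \eqref{eq:C2}. On each of the two intervals in (b), the corresponding derivative $B^{(i)}$ must be negative, and
\[
|R^{(i)}|\le N_i+\lambda w_i+\theta|B^{(i)}|<(1-\theta)|B^{(i)}|.
\]
The functions $H_\pm:=(1-\theta)B\pm R$ are therefore strictly concave on $[0,u_1]$ and strictly decreasing on $[u_1,u_2]$. As $H_\pm'(0)=0$, they decrease strictly on $[0,u_2]$, from $H_\pm(0)=1-\theta$ to $H_\pm(u_2)>-(1-\theta)$. So $|H_\pm|<1-\theta$ on $(0,u_2]$, which is \eqref{eq:C2} on that interval. This proves the lemma and Theorem~\ref{thm:main}.\qed

\section{Proof of the Explicit Thresholds (Theorem~\ref{thm:explicit})}\label{sec:explicit}

Fix $\Delta,\gamma,\lambda,\rho$ as in one row of Table~\ref{tab}, and put $r:=0.85$ and $X:=x(\gamma)$. We verify the conditions of Proposition~\ref{prop:primal} using closed-form bounds that do not involve $\kappa$.

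\subsection{Bounding Bumps and Waves}

The first bound controls the tails. Define
\[
\varphi(u):=\frac{1+\gamma(X+\lambda)}{K(\gamma)}\,|K(u-\gamma)|+\frac{X+\lambda}{x'(0)K(\gamma)}\,|K'(u-\gamma)|.
\]
For the Gaussian kernel this simplifies to $(1+(\gamma+\lambda)u)e^{\gamma u}g(u)$.

\begin{lemma}[Proof in Appendix~\ref{app:tail}]\label{lem:tail}
The functions $\varphi,-\varphi',\varphi''$ are positive and decreasing on $[\Delta-r,\infty)$. If $F=\pm B\pm\lambda W$, then $|F^{(i)}(u)|\le|\varphi^{(i)}(|u|)|$ for $|u|\ge\Delta-r$ and $i=0,1,2$.
\end{lemma}

The second bound controls the central part. For the Gaussian kernel let $c:=1-e^{-(1-\gamma^2)r^2/2}$ and
\[
E(t):=\max\Big\{g(t)\cosh\gamma t,\ \sup_{u\ge t}\,(\gamma u-1)e^{\gamma u}g(u)\Big\}+\lambda\sup_{u\ge t}\,ue^{\gamma u}g(u).
\]
The functions under the two suprema are unimodal for $u>0$, with peaks at $\gamma+1/\gamma$ and $(\gamma+\sqrt{\gamma^2+4})/2$. For the Ricker wavelet let $c:=1/2$ and
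\[
E(t):=\sup_{u\ge t}|K(u)|+0.105X^2+\lambda\,\frac{\gamma+0.47}{K(\gamma)}.
\]
Here the supremum equals $2e^{-3/2}$ for $r\le t\le\sqrt3$, and $|K(t)|$ for larger $t$. In both cases $E$ is nonincreasing.

\begin{lemma}[Proof in Appendix~\ref{app:core}]\label{lem:core}
For $0\le t\le r$ we have
\[
0\le B(t)\le1-c(t/r)^2\qquad\text{and}\qquad|W(t)-t|\le t^2/r.
\]
For $|t|\ge r$ we have $|B(t)|+\lambda|W(t)|\le E(|t|)$.
\end{lemma}

\subsection{Verifying the Recovery Criterion}

Define $\Phi(t):=2\sum_{j\ge1}\varphi(j\Delta-t)$ for $0\le t\le r$, and set
\[
\theta:=\Phi(0),\qquad M:=\max\{E(r)+E(\Delta-\rho),\ E(\rho)+E(\Delta/2)\}.
\]
Substitution in these formulas gives Table~\ref{tab}. The terms with $j\ge2$ contribute less than $10^{-6}$ to any entry. In every row
\begin{equation}\label{eq:three}
\Phi'(0)\le\lambda,\qquad\Phi(r)-\theta<(1-2\theta)c,\qquad M<1-2\theta.
\end{equation}

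\begin{table}[ht]
\centering
\begin{tabular}{l|cccc|ccccc}
&$\Delta$&$\gamma$&$\lambda$&$\rho$&$\theta$&$\Phi'(0)$&$\Phi(r)-\theta$&$M$&$c$\\\hline
Gaussian&3.5&0.3&0.1&1.2&0.031&0.092&0.243&0.925&0.280\\
&4.2&0.6&0.05&1.2&0.014&0.047&0.160&0.931&0.206\\
&5.0&0.8&0.01&1.5&0.003&0.009&0.042&0.947&0.121\\
&5.8&0.9&0.001&2.0&0.0002&0.0006&0.005&0.985&0.066\\\hline
Ricker&4.4&0.2&0.04&2.2&0.011&0.037&0.127&0.925&0.5\\
&4.7&0.3&0.03&2.35&0.007&0.026&0.105&0.979&0.5\\
&5.5&0.4&0.003&2.75&0.0006&0.0025&0.017&0.987&0.5
\end{tabular}
\caption{Parameters for Theorem~\ref{thm:explicit}. The first four columns are exact, the next four are upper bounds, and the last is a lower bound.}\label{tab}
\end{table}

Lemma~\ref{lem:tail} gives $|G^{(i)}|\le\Phi^{(i)}$ on $[0,r]$ for $i=0,1,2$. In particular \eqref{eq:C1} holds.

Let $0<t\le r$. Since $\Phi''$ is increasing, Taylor's formula with integral remainder gives
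\[
|G(t)-G(0)-tG'(0)|\le(t/r)^2\big(\Phi(r)-\theta-r\Phi'(0)\big).
\]
Write $R=\big(G-G(0)-tG'(0)\big)+G'(0)(t-W)+G(0)(1-B)$. By Lemma~\ref{lem:core} and \eqref{eq:three},
\[
|R|\le(t/r)^2(\Phi(r)-\theta)+\theta(1-B)<(1-\theta)(1-B).
\]
As $B\ge0$, this is \eqref{eq:C2}.

Now let $t\ge r$, $t\in I$. By \eqref{eq:dist}, the first spike to the right contributes at most $E(\Delta-v)$ to $|G(t)|$. All the others together contribute at most $2\sum_{j\ge1}\varphi(j\Delta)=\theta$. Treating $t\le\rho$ and $t\ge\rho$ separately, we see that $E(t)+E(\Delta-v)\le M$. The right side of \eqref{eq:crude} is therefore at most $M+\theta<1-\theta$. So \eqref{eq:C2} holds here too, and Proposition~\ref{prop:primal} applies.\qed

\section{Conclusions and Directions for Future Research}\label{sec:end}

The sampling theorem of \cite{BF} follows from one integration against the error measure, and for the parameters in Theorem~\ref{thm:explicit} the entire proof can be checked by hand. We leave two questions open.
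\begin{itemize}
\item Is there a simple formula for the smallest separation that guarantees recovery at a given sample proximity?
\item Can the same argument, with one wave for each coordinate, shorten the two-dimensional analysis of \cite{MBF}?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:tail}: Decay of the Bumps and Waves}\label{app:tail}

Up to sign, the derivatives of $K$ are Hermite polynomials times $g$. The largest zero of any of $K,K',\dots,K^{(4)}$ is below $2.34$ for the Gaussian kernel and below $3.33$ for the Ricker wavelet. In every row of the table it is therefore below $\Delta-r-\gamma$. Beyond that zero the five functions alternate in sign, which proves the first claim.

Cauchy's mean value theorem, applied to \eqref{eq:BW} in the variable $s$, gives
\begin{equation}\label{eq:mvt}
W^{(i)}(u)=\frac{x(s)K^{(i)}(u-s)-K^{(i+1)}(u-s)}{x'(s)K(s)}
\end{equation}
for some $s\in(s_-,s_+)$, depending on $u$ and $i$. The function $x$ is odd, and convex on $[0,\gamma]$, so $|x(s)|\le\gamma x'(s)$ and $x'(s)\ge x'(0)$. Also $K(s)\ge K(\gamma)$. Since $B=L_{s_-}-x_-W$, we have
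\[
|F^{(i)}|\le|L_{s_-}^{(i)}|+(X+\lambda)|W^{(i)}|.
\]
For $u\ge\Delta-r$ the second claim follows, because $|K^{(l)}(u-s)|\le|K^{(l)}(u-\gamma)|$ when $l\le3$ and $|s|\le\gamma$. Reflection gives it for negative $u$.\qed

\section{Proof of Lemma~\ref{lem:core}: Shape of the Bumps and Waves}\label{app:core}

Fix $t\ge0$ and define $Y:[-X,X]\to\R$ by $Y(x(s)):=L_s(t)$. By \eqref{eq:BW}, the line that meets the graph of $Y$ at $x_-$ and $x_+$ has intercept $B(t)$ and slope $W(t)$.

\subsection{Gaussian Kernel}

Here $Y(x)=g(t)e^{xt}$ is convex. If $0\in[x_-,x_+]$, the intercept lies between $Y(0)$ and $(Y(-\gamma)+Y(\gamma))/2$. Otherwise it is at most $Y(0)$, and at least the intercept $(1-st)e^{st}g(t)$ of the tangent at the endpoint $s$ farther from $0$. The function $(1-z)e^z=1-\int_0^zwe^w\,dw$ attains its minimum over $|z|\le\gamma t$ at $z=\gamma t$. So in all cases
\[
(1-\gamma t)e^{\gamma t}g(t)\le B(t)\le g(t)\cosh\gamma t\le e^{-(1-\gamma^2)t^2/2}.
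\]
On $[0,r]$ the left side is nonnegative. The right side is convex in $t^2$, hence at most $1-c(t/r)^2$ there.

The slope is $W(t)=tL_s(t)$ for some $|s|\le\gamma$. This gives $0\le W(t)\le te^{\gamma t}g(t)$, which completes the bound by $E$. Finally, $|L_s'|\le e^{(s^2-1)/2}\le1$, so $|W(t)-t|\le t^2\le t^2/r$.

\subsection{Ricker Wavelet}

Here $|s|\le0.4$ and $X\le1.3524$. Put
\[
u:=t-s,\qquad D:=3+s^4,\qquad p:=2s-4s^3/D,\qquad q:=s^2(3-s^2)^2/D.
\]
We have $x'(s)=D/(1-s^2)^2$, and differentiating $Y(x(s))=K(t-s)/K(s)$ twice in $s$ gives
\begin{align}
K(s)x'(s)^2\,Y''(x(s))&=(K''+3K)(u)-pK'(u)+qK(u)\label{eq:Y1}\\
&=t^2g(u)\big[3-q-12s^4/D+(4s-p)t-t^2\big].\label{eq:Y2}
\end{align}
The coefficients satisfy
\[
K(s)x'(s)^2\ge9e^{5s^2/2},\qquad |p|\le2|s|,\qquad 2s^2\le q\le3s^2,\qquad|4s-p|\le2.22|s|.
\]

Since $(K''+3K)(u)=u^2(3-u^2)g(u)$, we have $|K''+3K|\le2e^{-1/2}<1.214$. Also $|K|\le1$, and $2|K'|<2.761$, the maximum of $|K'|$ being at $u^2=3-\sqrt6$. By \eqref{eq:Y1},
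\[
9|Y''|\le\max_{z\ge0}\,(1.214+2.761z+3z^2)e^{-5z^2/2}<1.89.
\]
For the last step, note that the derivative has the sign of $2.761-0.07z-13.805z^2-15z^3$, so the maximum is attained in $[0.374,0.376]$. Thus $|Y''|\le0.21$ for every $t$. When $t\le r$ the bracket in \eqref{eq:Y2} lies between $0$ and $3$, so in that range we also have $|Y''|\le t^2/3$.

Now $Y(0)=K(t)$ and $Y'(0)=t(1-t^2/3)g(t)$. The error formula for linear interpolation and the mean value theorem give
\[
|B(t)-K(t)|\le\tfrac12X^2\max|Y''|,\qquad|W(t)-Y'(0)|\le X\max|Y''|.
\]
In particular $|B-K|\le0.105X^2$ everywhere. By \eqref{eq:mvt}, $|W|\le(\gamma+0.47)/K(\gamma)$. These two estimates give the bound by $E$. For $0\le t\le r$ we use $|Y'(0)-t|\le5t^3/6$ and obtain
\begin{align*}
B(t)&\ge K(r)-0.105X^2\ge0.1933-0.1921>0,\\
B(t)&\le1-t^2+X^2t^2/6\le1-0.695\,t^2\le1-\tfrac12(t/r)^2,\\
|W(t)-t|&\le(X/3+5r/6)\,t^2\le1.16\,t^2\le t^2/r.
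\end{align*}
This completes the proof.\qed

\end{document}
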